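\documentclass{article}
\usepackage{latexsym,amsmath,amssymb,amsthm}

\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Exp}{{\mathbb E}}
\newcommand{\F}{{\mathbb F}_2}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\sh}{\mathrm{sh}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Small Circuits for Integral Pseudo-Boolean Functions of Bounded 1-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Call a pseudo-Boolean function $f=\sum_{a\in\F^n}\hat f(a)\chi_a$ integral if all its Fourier coefficients are integers. Such a function may have exponentially many terms even when its 1-norm $||f||_1=\Exp|f|$ equals 1. We show that if $f$ is integral and $||f||_1\le K$, where $K\ge1$, then a single Boolean circuit of size $(nK)^{O(1)}$ computes $\sum_{a\in C}\hat f(a)\chi_a(x)$ exactly, for every affine subspace $C$ and every point $x$. A randomized algorithm finds the circuit from the Fourier expansion of $f$. In particular, if $A\subseteq\F^n$ has spectral norm at most $K$, then a circuit of size $(nK)^{O(1)}$ computes $|A\cap C|$ for all affine subspaces $C$. This would follow from a polynomial bound in the Green--Sanders idempotent theorem, where the known bounds are exponential in a power of $K$. We prove it unconditionally, without improving those bounds. We also give a deterministic polynomial compression of {\sc MaxLin-AA}; its output is a short string rather than a small system of equations.
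\end{abstract}

\section{Introduction}\label{section:intro}

We identify the domain $\{-1,1\}^n$ of a {\em pseudo-Boolean function} with $\F^n$ and put $\chi_a(x)=(-1)^{a\cdot x}$. Every $f:\ \F^n\rightarrow\mathbb R$ has a Fourier expansion
\begin{equation}\label{eq:exp} f(x)=\sum_{a\in\F^n}\hat f(a)\chi_a(x),\end{equation}
and $||f||_p=(\Exp|f(\mathbf x)|^p)^{1/p}$ for uniformly random $\mathbf x$. We call $f$ {\em integral} if every $\hat f(a)$ is an integer, and we write $m$ for the number of non-zero terms in (\ref{eq:exp}). Throughout, $K$ is a positive integer.

What can be said about an integral function with $||f||_1\le K$? Gutin and Yeo \cite{GY} proved that $||f||_4^4\le(2\rho+1)||f||_2^4$ if every variable occurs in at most $\rho$ terms. By H\"older's inequality, this gives $m\le(2\rho+1)K^2$. Their motivation was the problem {\sc MaxLin-AA}, whose {\sc No}-instances are integral functions of small 1-norm, and the question of whether its instances can be reduced to polynomial size. Without a restriction such as small width, $m$ cannot be bounded: $\prod_{l=1}^n(1+\chi_{e_l})$ has $2^n$ terms and 1-norm 1.

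The same question is well known in dual form. The {\em spectral norm} of $g:\ \F^n\rightarrow\mathbb Z$ is $\sum_x|\hat g(x)|$, which is the 1-norm of the integral function $\sum_ag(a)\chi_a$. The spectral norm of a set is that of its indicator function. Green and Sanders \cite{GS} proved that the indicator of a set $A$ of spectral norm at most $K$ is a signed sum of $L$ indicators of subspaces, with $L$ depending only on $K$. Sanders \cite{San} obtained $L\le\exp(K^{3+o(1)})$, and Shpilka, Tal and Volk \cite{STV} showed that $A$ has a parity decision tree of size $2^{O(K^2)}n^{O(K)}$. It is open whether $L$ can be polynomial in $K$.

A decomposition into $L$ subspaces lets us compute $|A\cap C|$, for any affine subspace $C$, by $L$ Gaussian eliminations. The results above therefore give counting circuits of size exponential in a power of $K$. Polynomial size is known for testing whether a single point lies in $A$, by the sampling argument of Bruck and Smolensky \cite{BS}. But a membership test does not even tell us whether $A\cap C$ is empty, as $C$ may be exponentially large and meet $A$ in one point.

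Theorem \ref{thm:main} below shows that polynomial size suffices for exact counting. If $f$ is integral and $||f||_1\le K$, then one circuit of size $(nK)^{O(1)}$ computes
\begin{equation}\label{eq:fC} f_C(x)=\sum_{a\in C}\hat f(a)\chi_a(x)\end{equation}
for all affine subspaces $C$ and all $x$. These numbers include the values of $f$, its Fourier coefficients, and its average over every affine subspace. Corollary \ref{cor:sets} is the resulting statement for sets. Theorem \ref{thm:prog} is an algorithmic version for functions given by a short program in which every intermediate function is integral and has small 1-norm. We do not obtain a decomposition into subspaces.

In Section \ref{sec:lin} we return to {\sc MaxLin-AA}. Crowston {\em et al.} \cite{Cro} reduced the number of variables to $O(k^2\log k)$, where $k$ is the parameter, but the number of equations may remain exponential. Theorem \ref{thm:lin} deterministically compresses every instance to $O(k^6\log^3k)$ bits.

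The proof of Theorem \ref{thm:main} hashes the terms of $f$ into buckets and then halves the number of buckets repeatedly. At each stage the bucket sums are integers, and they are approximated by a polynomial with few terms. Halving doubles the error, and we remove the new error by rounding. Rounding alone fails on slightly too many buckets. However, a fourth moment inequality shows that nearly all failures are caused by a set of frequencies that does not depend on $x$, and a short table corrects them.

Several ingredients are borrowed. Random hashing of Fourier coefficients is standard, see, e.g., \cite{GOSSW}, and rounding of almost integer-valued functions is central in \cite{GS}. We use the algorithm of \cite{GL,KM} for finding large coefficients, the self-correction of \cite{BLR} and Adleman's argument \cite{Adl}. Rebuilding a circuit after each step of a recursion, so that its size does not grow, is an idea from \cite{IW}.

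\section{Fourth Moment Inequality}

Let $f$ be integral with $||f||_1\le K$, and let $v_1,v_2,\ldots\in\F^n$. For $i\ge0$ and $t\in\F^i$ put $v(t)=\sum_{l\le i}t_lv_l$, and put $\pi_i(a)=(a\cdot v_1,\ldots,a\cdot v_i)$. We call $b\in\F^i$ a {\em bucket of level} $i$ and say that it {\em contains} $a$ if $\pi_i(a)=b$. For $p:\ \F^i\rightarrow\mathbb R$ let $p^*(b)=\sum_tp(t)\chi_t(b)$, so that $p$ gives the Fourier coefficients of $p^*$. Since $\chi_a(v(t))=\chi_t(\pi_i(a))$, every function $h$ on $\F^n$ satisfies
\begin{equation}\label{eq:bucket}
2^{-i}\sum_{t\in\F^i}h(x+v(t))\chi_t(b)=\sum_{a:\ \pi_i(a)=b}\hat h(a)\chi_a(x).
\end{equation}

For a point $x$, which we suppress in the notation, let
$$z_i(t)=2^{-i}f(x+v(t)),\qquad Z_i=z_i^*.$$
By (\ref{eq:bucket}), $Z_i$ is integer-valued. Also $z_i(t)=2z_{i+1}(t,0)$, and the only value of $z_0$ is $f(x)$.

For $\theta>0$ define $\cl_\theta(y)=\max\{-\theta,\min\{y,\theta\}\}$ and $\sh_\theta(y)=y-\cl_\theta(y)$. We apply these maps to functions pointwise. Let $r_T(a)$ denote the Fourier coefficients of $\cl_Tf$. They do not depend on $x$ or on the $v_l$, and
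\begin{equation}\label{eq:r} |r_T(a)|\le\min\{K,T\},\qquad \sum_ar_T(a)^2\le KT.\end{equation}
If $T=\theta2^i$, then (\ref{eq:bucket}) gives
\begin{equation}\label{eq:split}
Z_i=(\sh_\theta z_i)^*+R_{i,\theta},\qquad
R_{i,\theta}(b)=(\cl_\theta z_i)^*(b)=\sum_{a:\ \pi_i(a)=b}r_T(a)\chi_a(x).
\end{equation}

Fix $i$ and $\theta$, and let $T=\theta2^i$. A vector $a$ is {\em heavy} if $|r_T(a)|>0.02$. The {\em weight} of a bucket is one plus the number of heavy vectors in it. A bucket $b$ is {\em clean} for $(x,i,\theta)$ if it contains at most one heavy vector and the non-heavy terms of $R_{i,\theta}(b)$ sum to at most $0.04$ in absolute value. It is essential that the exponent in the next lemma exceeds 1.

\begin{lemma}\label{lem:four}
Let $K\theta\le50^{-6}$ and let $v_1,\ldots,v_i$ be independent and uniform. For every $x$, the expected total weight of the buckets that are not clean for $(x,i,\theta)$ is $O((K\theta)^{4/3}2^i)$.
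\end{lemma}
\begin{proof}
Put $\delta=2^{-i}$, $\sigma=K\theta=KT\delta$ and $\gamma=\sigma^{1/6}\le0.02$. Choose $b$ uniformly as well, and let $\xi_a$ indicate the event $\pi_i(a)=b$. The map $a\mapsto\pi_i(a)+b$ is a uniformly random affine map. Hence any three distinct $\xi_a$ are independent with mean $\delta$. Four distinct ones are also independent, unless their indices sum to zero, in which case their product has mean $\delta^3$.

Let $L=\{a:\ |r_T(a)|>\gamma\}$ and $U=\sum_{a\in L}\xi_a$. By (\ref{eq:r}), $|L|\le KT/\gamma^2$ and $\sum_{a\in L}|r_T(a)|\le KT/\gamma$. Thus,
$$\Exp[U(U-1)]\le(\sigma/\gamma^2)^2=\sigma^{4/3}.$$

Let $w_a=r_T(a)\chi_a(x)$ for $a\notin L$ and $w_a=0$ for $a\in L$. Put $X=\sum_aw_a\xi_a$ and $u=\sum_aw_a\chi_a$. The function $u$ is a translate of $\cl_Tf$ with the terms in $L$ removed, so $|u|\le T+KT/\gamma\le2KT/\gamma$. In particular, $|\Exp X|=\delta|u(0)|\le2\sigma/\gamma\le0.01$.

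Expand $\Exp[(X-\Exp X)^4]$ as a sum over quadruples of indices. Only three kinds contribute: four equal indices, two equal pairs, and four distinct indices with sum zero. For the last kind, $\Exp\prod_{j=1}^4(\xi_{a_j}-\delta)=\delta^3-\delta^4$. The sum of $w_{a_1}w_{a_2}w_{a_3}w_{a_4}$ over this kind is at most $||u||_4^4$, because all other zero-sum quadruples pair up and contribute non-negative terms to $||u||_4^4$. Since $||u||_4^4\le(2KT/\gamma)^2KT$, we get
\begin{align*}
\Exp[(X-\Exp X)^4]&\le\delta\sum_aw_a^4+3\delta^2\Big(\sum_aw_a^2\Big)^2+\delta^3||u||_4^4\\
&\le\gamma^2\sigma+3\sigma^2+4\sigma^3/\gamma^2\le8\sigma^{4/3}.
\end{align*}
Therefore, $\Prob(|X|>0.02)=O(\sigma^{4/3})$.

Every heavy vector lies in $L$, so $b$ has weight at most $1+U$. If $U\le1$ and $|X|\le0.02$, then $b$ is clean. Hence the expected contribution of $b$ is at most $\frac32\Exp[U(U-1)]+2\Prob(|X|>0.02)=O(\sigma^{4/3})$.
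\end{proof}

\section{Decoders}

Let $M\ge C_0nK$ be a power of 2, where $C_0$ is a sufficiently large absolute constant. Put
$$N=n+40\log_2M,\qquad\tau'=M^{-30},\qquad\tau=M^{-36},\qquad\eta=M^{-39}.$$
Then $N+1\le M$. Since $|f|\le2^nK$, we also have $|z_N|\le\eta$ for every $x$.

We call $(v_1,\ldots,v_N)$ the {\em frame}. A point $x$ is {\em regular} for $f$ if the following hold for all $0\le i\le N$.
\begin{itemize}
\item[(R1)] $\sum_{t\ne0}|z_i(t)|\le M^2$.
\item[(R2)] For $\theta\in\{\tau,\tau'\}$, the buckets that are not clean for $(x,i,\theta)$ have total weight at most $M^3\theta^{4/3}2^i$.
\end{itemize}
Note that (R1) places no bound on $f(x)$ itself.

\begin{lemma}\label{lem:reg}
For a uniformly random frame, any given point is irregular for $f$ with probability $O(K/M)$. The probability that more than $1/80$ of all points are irregular for $f$ is also $O(K/M)$.
\end{lemma}
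\begin{proof}
For $t\ne0$ the point $x+v(t)$ is uniform, so the sum in (R1) has mean at most $K$. By Markov's inequality and Lemma \ref{lem:four}, $x$ is irregular with probability at most $(N+1)(K/M^2+O(K^{4/3}/M^3))=O(K/M)$. Markov's inequality now gives the second claim.
\end{proof}

We need the algorithm of \cite{GL,KM} with queries that are chosen in advance. Here and below, a function is output as a list of its non-zero values.

\begin{lemma}\label{lem:GL}
Let $B\ge1$ and $0<\alpha,\beta<1$. There is an algorithm, running in time polynomial in $i$, $B$, $1/\alpha$ and $\log(1/\beta)$, which first chooses a random list of points of $\F^i$ and then reads a function $\phi:\ \F^i\rightarrow[-B,B]$ at these points. For each $\phi$, with probability at least $1-\beta$ it outputs $q$ with $|q(t)-\hat\phi(t)|\le\alpha$ for all $t$.
\end{lemma}
\begin{proof}
For a prefix $s\in\F^l$, the sum of $\hat\phi(t)^2$ over all $t$ that extend $s$ equals $\Exp[\phi(y,w)\phi(y',w)\chi_s(y+y')]$, where $y,y'\in\F^l$ and $w\in\F^{i-l}$ are uniform. By Hoeffding's inequality and the union bound, one sample of polynomial size for each $l$ estimates all these sums to within $\alpha^2/4$. One more sample estimates every $\hat\phi(t)$ to within $\alpha$.

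Extend prefixes one bit at a time, keeping those with estimate at least $\alpha^2/2$. If the estimates are correct, at most $4B^2/\alpha^2$ prefixes of each length are kept; if more are kept, output zero. Every $t$ with $|\hat\phi(t)|\ge\alpha$ survives. Output the estimates of $\hat\phi(t)$ for the survivors.
\end{proof}

Let $\lfloor y\rceil$ denote an integer nearest to $y$.

\begin{lemma}\label{lem:shr}
Suppose that (R1) holds and $|p(t)-z_i(t)|\le2\eta$ for all $t$. Then
\begin{itemize}
\item[(a)] $|(\sh_\theta p)^*(b)-(\sh_\theta z_i)^*(b)|\le0.01$ for all $b$ and $\theta\in\{\tau,\tau'\}$;
\item[(b)] $\lfloor(\sh_{2\eta}p)^*(b)\rceil=Z_i(b)$ for all but at most $20M^{-37}2^i$ buckets $b$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The functions $\sh_\theta p$ and $\sh_\theta z_i$ differ by at most $2\eta$, and both vanish unless $|z_i(t)|>\theta/2$. There are at most $1+2M^2/\theta$ such $t$, so the difference in (a) is at most $6\eta M^2/\tau=6/M$.

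(b) Let $q=\sh_{2\eta}p$. Then $q(t)$ lies between $0$ and $z_i(t)$, so $|q(t)-z_i(t)|\le\min\{4\eta,|z_i(t)|\}$. By Parseval's Identity, the mean of $(q^*-Z_i)^2$ is at most $16\eta^2+4\eta M^2\le5M^{-37}$. Since $Z_i$ is integer-valued, Markov's inequality gives (b).
\end{proof}

Fix the frame. A {\em decoder} is a deterministic algorithm which, on input $x$, outputs functions $p_i:\ \F^i\rightarrow\mathbb Q$ for $0\le i\le N$. It is $\alpha$-{\em accurate} for $f$ at $x$ if $|p_i(t)-z_i(t)|\le\alpha$ for all $i$ and $t$. The next lemma is the main step of the paper. It improves a decoder and resets its size.

\begin{lemma}\label{lem:refresh}
Suppose that at most $1/80$ of all points are irregular for $f$, and that a decoder $D$ is $2\eta$-accurate for $f$ on at least $39/40$ of all points. A randomized algorithm, given $M$, the frame and $D$ as a subroutine, outputs a decoder $D'$ such that:
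\begin{itemize}
\item[(i)] with probability at least $1-2/M$, $D'$ is $\eta$-accurate for $f$ at every regular point;
\item[(ii)] the description length and running time of $D'$ are at most $M^{c}$, where $c$ is an absolute constant.
\end{itemize}
The algorithm calls $D$ at most $M^{O(1)}$ times. Its remaining running time is polynomial in $M$ and in the length of the outputs of $D$.
\end{lemma}
\begin{proof}
{\em Step 1: finding heavy vectors.} Fix $i<N$ and let $j=i-6\log_2M$. Put $T=\tau2^i=\tau'2^j$; heavy vectors and weights are taken with respect to this $T$. Assume for now that $j\ge0$. For $c\in\F^j$ and a point $x$, let $p_j$ be the output of $D$ on $x$ and put
$$Y_c(x)=\lfloor(\sh_{2\eta}p_j)^*(c)\rceil-(\sh_{\tau'}p_j)^*(c).$$

Call $x$ {\em fit} if it is regular and $D$ is $2\eta$-accurate at $x$. At least $19/20$ of all points are fit. Say that $x$ {\em serves} $c$ if $x$ is fit, $c$ is clean for $(x,j,\tau')$, and the rounded term in $Y_c(x)$ equals $Z_j(c)$. In that case (\ref{eq:split}) and Lemma \ref{lem:shr}(a) give
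\begin{equation}\label{eq:Y}|Y_c(x)-y_c\chi_{a_c}(x)|\le0.05,\end{equation}
where $a_c$ is the heavy vector in $c$ and $y_c=r_T(a_c)$. If $c$ contains no heavy vector, we put $y_c=0$.

Call $c$ {\em good} if at least $9/10$ of all points serve it, and {\em bad} otherwise. A clean bucket has weight at most 2. So, by (R2) and Lemma \ref{lem:shr}(b), the buckets not served by a given fit point have total weight at most $41M^{-37}2^j$. For each bad bucket, the fit points that do not serve it make up at least $1/20$ of all points. Hence the bad buckets have total weight at most
\begin{equation}\label{eq:bad}820M^{-37}2^j=820M^{-43}2^i.\end{equation}

Draw $M^2$ uniform sample points. For good $c$ and $l\le n$, a uniform $x$ and $x+e_l$ both serve $c$ with probability at least $0.8$. By Hoeffding's inequality, with probability at least $1-1/M$ this holds for more than half of the sample, simultaneously for all $i$, all good $c$ and all $l$. Assume that it does.

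For every $c$ define a pair $(a'_c,y'_c)$ as follows. The $l$th coordinate of $a'_c$ is 1 if and only if $Y_c(x)Y_c(x+e_l)<0$ for more than half of the sample. The number $y'_c$ is a median of $Y_c(x)\chi_{a'_c}(x)$ over the sample, rounded to a multiple of $1/128$ and clipped to $[-M,M]$. For good $c$, (\ref{eq:Y}) and (\ref{eq:r}) imply:
\begin{equation}\label{eq:cases}
\begin{array}{l}
\mbox{if }|y_c|\ge0.1,\mbox{ then }a'_c=a_c\mbox{ and }|y'_c-y_c|\le0.06;\\[1mm]
\mbox{if }|y_c|<0.1,\mbox{ then }|y'_c|\le0.16.
\end{array}
\end{equation}
These pairs are defined for all $c$, but only polynomially many will be computed.

\smallskip
{\em Step 2: the correction.} For $b\in\F^i$, let $c$ consist of the first $j$ coordinates of $b$. Define $w_x(b)=y'_c\chi_{a'_c}(x)$ if $\pi_i(a'_c)=b$, and $w_x(b)=0$ otherwise. If $j<0$, let $w_x=0$. We claim that for every regular $x$,
\begin{equation}\label{eq:corr}
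|R_{i,\tau}(b)-w_x(b)|\le0.3\quad\mbox{for all but at most }M^{-42}2^i\mbox{ buckets }b.
\end{equation}

By (R2), at most $M^{-45}2^i$ buckets are not clean for $(x,i,\tau)$. Let $b$ be clean. If $j<0$, then $T<\tau'$, so there are no heavy vectors and $|R_{i,\tau}(b)|\le0.04$. Let $j\ge0$. Every heavy vector in $b$ also lies in $c$. If $c$ is good, the two cases of (\ref{eq:cases}) bound the difference in (\ref{eq:corr}) by $0.04+0.06$ and $0.04+0.1+0.16$, respectively. If $c$ is bad, the difference is at most $0.04$ unless $b$ contains a heavy vector or $b=\pi_i(a'_c)$. The number of such $b$ extending $c$ is at most the weight of $c$. Now (\ref{eq:bad}) gives (\ref{eq:corr}).

\smallskip
{\em Step 3: the new decoder.} Independently for each $i<N$, choose the list of points in Lemma \ref{lem:GL} with $B=M+1$, $\alpha=\eta/2$ and $\beta=2^{-n}M^{-2}$. For each point $b$ on the list, compute the corresponding pair $(a'_c,y'_c)$. The description of $D'$ consists of the frame, the lists and these pairs. It determines $w_x(b)$ for every $x$ and every listed $b$, with no further use of $D$.

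On input $x$, the decoder $D'$ sets $p_N=0$. For $i=N-1,\ldots,0$ it puts
$$p(t)=\sh_\tau(2p_{i+1}(t,0)),\qquad\phi(b)=\lfloor p^*(b)+w_x(b)\rceil-p^*(b).$$
Then $|\phi|\le M+1$, and $D'$ can evaluate $\phi$ on the $i$th list. It obtains $q$ from Lemma \ref{lem:GL} and sets $p_i=p+q$. Each level adds $M^{O(1)}$ non-zero values, which we may take to be multiples of $\eta/8$. This proves (ii).

Let $x$ be regular. We know that $|p_N-z_N|\le\eta$. Suppose that $|p_{i+1}-z_{i+1}|\le\eta$. By Lemma \ref{lem:shr}(a) and (\ref{eq:split}),
$$|Z_i(b)-p^*(b)-R_{i,\tau}(b)|\le0.01\quad\mbox{for all }b.$$
As $Z_i$ is integer-valued, $\phi(b)=Z_i(b)-p^*(b)$ whenever the inequality in (\ref{eq:corr}) holds. On the other buckets the two sides differ by at most $3M^2$, since (R1) gives $|R_{i,\tau}|\le M^2+\tau$. Thus, for all $t$,
$$|\hat\phi(t)-(z_i(t)-p(t))|\le3M^2\cdot M^{-42}\le\eta/2.$$
The function $\phi$ depends on the lists at levels above $i$, but not on the $i$th list. So, with probability at least $1-\beta$, we have $|p_i-z_i|\le\eta$. A union bound over all $i$ and $x$ adds at most $N2^n\beta\le1/M$ to the probability of failure. This proves (i).
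\end{proof}

\section{Small Circuits}

An affine subspace is given by $n$ equations, $C=\{a:\ \chi_a(u_l)=\varepsilon_l,\ l=1,\ldots,n\}$, where $u_l\in\F^n$ and $\varepsilon_l\in\{-1,1\}$. Some of the equations may be trivial. Circuits are Boolean, have gates of fan-in two and output integers in binary.

\begin{theorem}\label{thm:main}
Let $f$ be an integral pseudo-Boolean function of $n$ variables with $||f||_1\le K$. Then there is a circuit of size $(nK)^{O(1)}$ which, for every affine subspace $C$ and every point $x$, outputs $f_C(x)=\sum_{a\in C}\hat f(a)\chi_a(x)$. Given $K$ and the $m\ge1$ terms of $f$, a randomized algorithm finds such a circuit in time $m(nK)^{O(1)}$ with probability at least $1-2^{-n}$.
\end{theorem}
\begin{proof}
Take $M=\Theta(nK)$ and a uniformly random frame. By (\ref{eq:bucket}), each $Z_i(b)$ can be computed from the terms of $f$ in time $mM^{O(1)}$. At a regular point, $|Z_i(b)-Z_i(0)|\le2M^2$. Apply Lemma \ref{lem:GL} to $\cl_{2M^2}(Z_i-Z_i(0))$ with $\alpha=\eta$ and $\beta=2^{-n}M^{-2}$, and add $Z_i(0)$ to the output at $t=0$. Once the lists are fixed, this is a decoder. With probability at least $1-1/M$ it is $\eta$-accurate at all regular points. Apply Lemma \ref{lem:refresh} to it and call the result $D_0$. The terms of $f$ are not used again.

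Now let $C$ and $x$ be given. Put $f_0=f$ and
$$f_l(y)=\frac{f_{l-1}(y)+\varepsilon_lf_{l-1}(y+u_l)}2,\qquad l=1,\ldots,n.$$
This operation keeps the terms with $\chi_a(u_l)=\varepsilon_l$ and deletes the others. So each $f_l$ is integral, $||f_l||_1\le K$ and $f_n=f_C$.

Suppose that $D_{l-1}$ is $\eta$-accurate for $f_{l-1}$ on at least $79/80$ of all points. Run it on $y$ and on $y+u_l$, and combine the outputs as in the definition of $f_l$. This gives a decoder that is $\eta$-accurate for $f_l$ on at least $39/40$ of all points. Apply Lemma \ref{lem:refresh} to it and call the result $D_l$. Finally, run $D_n$ on $x$ and return $\lfloor p_0\rceil$. By Lemma \ref{lem:refresh}(ii), the whole computation from $D_0$ takes time $M^{O(1)}$.

For fixed $(C,x)$, the functions $f_0,\ldots,f_n$ do not depend on any random choice. By Lemma \ref{lem:reg}, with probability $1-O(nK/M)$ at most $1/80$ of all points are irregular for each of them, and $x$ is regular for $f_n$. Given this, all the decoders are built successfully with probability $1-O(n/M)$, and then the answer is $f_C(x)$. For large $C_0$, the total probability of error is at most $1/4$.

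Fix all random bits, and hardwire them and $D_0$ into a circuit with input $(C,x)$. This circuit has size $M^{O(1)}$. There are $2^{O(n^2)}$ inputs. Hence the majority answer of $O(n^2)$ independently generated circuits is correct on all inputs with probability at least $1-2^{-n}$.
\end{proof}

We have made no effort to reduce the exponent in this theorem. Two examples show the role of the hypotheses.

Every function $f:\ \F^n\rightarrow\{-1,1\}$ has $||f||_1=1$, and most such functions require circuits of exponential size. So integrality cannot be dropped.

Let $f=\sum_{a\in A}\chi_a$, where $|A|=K^2\le2^{n/2}$. Then $||f||_1\le||f||_2=K$. The circuit determines $A$, so for most $A$ its description has $\Omega(nK^2)$ bits. So the size must grow at least polynomially with $K$.

\begin{corollary}\label{cor:sets}
Let $A\subseteq\F^n$ have spectral norm at most $K$. Then a circuit of size $(nK)^{O(1)}$ computes $|A\cap C|$ for every affine subspace $C$. Another circuit of size $(nK)^{O(1)}$, given $C$ and $j\le|A\cap C|$, outputs the $j$th element of $A\cap C$ in lexicographic order.
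\end{corollary}
\begin{proof}
For $f=\sum_{a\in A}\chi_a$ we have $||f||_1\le K$ and $f_C(0)=|A\cap C|$. The $j$th element is found one coordinate at a time, using $n$ counts.
\end{proof}

The same method applies when the Fourier expansion is too long to be written down. A {\em program} of length $s$ defines $f_1=1$ and, for $2\le l\le s$,
$$f_l(x)=\alpha\chi_a(x)f_{l'}(x+u)+\alpha'\chi_{a'}(x)f_{l''}(x+u').$$
Here $l',l''<l$, the vectors $a,a',u,u'$ and the numbers $\alpha,\alpha'\in\{0,\pm\frac12,\pm1\}$ are specified separately for each $l$.

\begin{theorem}\label{thm:prog}
There is a randomized algorithm which, given a program of length $s$, a point $x$ and $K$, runs in time $(snK)^{O(1)}$. If all of $f_1,\ldots,f_s$ are integral and have 1-norm at most $K$, then it outputs $f_s(x)$ with probability at least $3/4$.
\end{theorem}
\begin{proof}
Take $M=\Theta(snK)$ and one random frame. Build a decoder for $f_1$ as in Theorem \ref{thm:main}. Let $p'_i$ and $p''_i$ be the outputs of the decoders for $f_{l'}$ and $f_{l''}$ on $y+u$ and $y+u'$, respectively. Put
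$$p_i(t)=\alpha\chi_a(y+v(t))p'_i(t)+\alpha'\chi_{a'}(y+v(t))p''_i(t).$$
If both decoders are $\eta$-accurate on at least $79/80$ of all points, then this decoder is $2\eta$-accurate for $f_l$ on at least $39/40$ of all points. Apply Lemma \ref{lem:refresh} and continue. As before, the total probability of error is $O(sK/M)$.
\end{proof}

A {\em parity branching program} is an acyclic digraph with a start node. Each inner node queries a parity $a\cdot u$ of the input $a$ and has one outgoing arc for each answer. The sinks are labeled 0 or 1.

\begin{corollary}\label{cor:bp}
Suppose that every node of a parity branching program with $s$ nodes computes a function of spectral norm at most a given $K$. Then the accepted inputs can be counted exactly, with bounded probability of error, in time $(snK)^{O(1)}$.
\end{corollary}
\begin{proof}
To a node computing $g$, assign the function $\sum_ag(a)\chi_a$. The sinks receive $0$ and $\prod_l(1+\chi_{e_l})$; the latter is built in $n$ steps through functions of 1-norm 1. If a node queries $a\cdot u$ and its successors receive $h_0$ and $h_1$, then it receives
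$$\tfrac12(h_0(x)+h_0(x+u))+\tfrac12(h_1(x)-h_1(x+u)).$$
Both summands are integral and have 1-norm at most $K$. The required count is the value at $x=0$ of the function at the start node. Apply Theorem \ref{thm:prog}.
\end{proof}

\section{Application to {\sc MaxLin-AA}}\label{sec:lin}

An instance of {\sc MaxLin-AA} consists of a positive integer $k$ and a system $S$ of equations $\chi_{a_j}(x)=b_j$, $j=1,\ldots,m$. The vectors $a_j$ are distinct and non-zero, $b_j\in\{-1,1\}$, and the equations have positive integer weights $w_j$ with sum $W$. We ask whether some $x$ satisfies equations of total weight at least $W/2+k$. Equivalently, we ask whether $Q=\sum_jw_jb_j\chi_{a_j}$ takes a value at least $2k$.

For a {\sc No}-instance, $\Exp Q=0$ and $Q<2k$, so $||Q||_1\le4k$. By Theorem \ref{thm:main}, a circuit of size $(nk)^{O(1)}$ then computes $Q$ and its expectation under any linear constraints on $x$, whatever the width of $S$.

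If we only want a short description of $S$, then (\ref{eq:bucket}) and the sampling idea of \cite{BS} provide one without randomness. A {\em polynomial compression} is a polynomial-time reduction to some language, whose output has length polynomial in $k$.

\begin{theorem}\label{thm:lin}
A deterministic algorithm, running in time polynomial in $k$ and the size of $S$, either finds $x$ with $Q(x)\ge2k$ or outputs $O(nk^2\log^2(m+1))$ bits from which $S$ can be recovered in time $(nmk)^{O(1)}$. Consequently, {\sc MaxLin-AA} has a deterministic polynomial compression to $O(k^6\log^3(k+1))$ bits.
\end{theorem}
\begin{proof}
Let $K=2k-1$, $f=K-Q$ and $d=\lceil2\log_2(m+1)\rceil$. By the method of conditional expectations, choose $v_1,\ldots,v_d$ so that each separates at least half of the pairs in $\{0,a_1,\ldots,a_m\}$ not separated so far. Then $\pi_d$ is injective on this set.

For each $x\in\{0,e_1,\ldots,e_n\}$, evaluate $f(x+v(t))$ for all $t\in\F^d$. A negative value gives a solution. Suppose that there is none, and write $Z^x$ for the function $Z_d$ at $x$. By (\ref{eq:bucket}), $Z^x(0)=K$. So $\mu_x=z_d/K$ is a probability distribution, and $K\,\Exp_{t\sim\mu_x}\chi_t(b)=Z^x(b)$.

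Let $\ell=8K^2(d+1)$ and draw $t_1,\ldots,t_\ell$ independently from $\mu_x$. By Hoeffding's inequality, the condition
$$\Big|\frac K\ell\sum_{h=1}^\ell\chi_{t_h}(b)-Z^x(b)\Big|<\frac12\quad\mbox{for all }b\in\F^d$$
fails with probability at most $(2/e)^{d+1}<1$. There are only $2^d=O(m^2)$ constraints and $2^d$ possible values of each $t_h$. So the method of pessimistic estimators \cite{Rag} finds suitable points deterministically. Output them for each of the $n+1$ choices of $x$, together with $n$, $k$ and $d$.

From this output, rounding recovers every $Z^x$. The non-zero buckets $b$ with $Z^0(b)\ne0$ correspond to the equations of $S$. If $b=\pi_d(a_j)$, then $Z^0(b)=-w_jb_j$, and $Z^{e_l}(b)/Z^0(b)=\chi_{a_j}(e_l)$ gives the $l$th coordinate of $a_j$. This proves the first claim.

For the second, we may assume that $k$ is at most the length of the input, as otherwise the input is already short. Crowston {\em et al.} \cite{Cro} show that in polynomial time one can either solve the instance or replace it by an equivalent one with the same $k$ and $O(k^2\log(k+1))$ variables. They also solve the problem in time $2^{O(k\log(k+1))}(nm)^{O(1)}$, which is polynomial if $\log m\ge k\log(k+1)$. In the remaining case, the first claim gives the stated length.
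\end{proof}

\section{Further Research}

Theorem \ref{thm:lin} does not give a deterministic polynomial kernel, since we do not know that its target language is in NP. It would be interesting to make the construction in Theorem \ref{thm:main} deterministic, and to decide whether the circuit in Corollary \ref{cor:sets} can be replaced by a signed sum of $(nK)^{O(1)}$ subspaces.

\end{document}
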